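# Sparse Scales of the Spectrum Determine the Cost of Private Mean Estimation with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropy makes differentially private mean estimation cheap when the covariance is known. When it is unknown, the optimal sample complexity has been open. We determine it for Gaussian data, for every spectrum and every privacy level $\varepsilon\le1$, up to factors polylogarithmic in the sample size $n$, the dimension, $1/\delta$ and the condition number. The answer depends on how many eigenvalues lie near each scale. Privacy noise can decrease along the spectrum only across scales where this number is at most about $n\varepsilon$. One estimator attains the rate without knowing the spectrum, by injecting Gaussian noise and then removing it with private ridge regressions. A matching lower bound holds even if the spectrum is known. As a consequence, shrinking the covariance can increase the optimal error by a polynomial factor in the dimension. The estimator is not computationally efficient.

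## 1 Introduction

Averaging is the basic primitive of private learning, and its cost depends on the geometry of the data. If the covariance $\Sigma$ of a Gaussian is known, its mean can be estimated privately with Euclidean error about
$$\sqrt{\operatorname{tr}\Sigma/n}+\operatorname{tr}(\Sigma^{1/2})/(n\varepsilon),$$
whatever the ambient dimension (Dagan et al., 2024). The estimator adds more noise along directions of higher variance. When $\Sigma$ is unknown, those directions are themselves private. Dagan et al. left the optimal sample complexity in this case as an open question, and Gaucher et al. (2026) showed that it can depend on the dimension.

We answer the question for an unknown eigenbasis. We observe
$$x_1,\dots,x_n\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu,\Sigma),\qquad \mu\in\mathbb R^d,$$
where $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_d>0$ with $s_1/s_d\le\kappa$. An estimator $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one row. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $N=n\varepsilon$.

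**Problem (Private mean with unknown covariance).** *Determine the infimum $\alpha^*(\Sigma,n,\varepsilon,\delta)$ of those $\alpha$ for which some $(\varepsilon,\delta)$-DP estimator satisfies*
$$\Pr[\|\mathcal M(X)-\mu\|\le\alpha]\ge0.9$$
*under $\mathcal N(\mu,U\Sigma U^\top)$, for every $\mu$ and every orthogonal $U$.*

The difficulty is to shape the noise by a covariance that is too expensive to release. Two observations make this possible. Let $\bar x$ and $\widehat\Sigma$ be the sample mean and covariance.

**Insight 1: Injected noise can be regressed out.** Suppose we have released $\bar x+e$, where $e$ is Gaussian noise. Ridge regression of the pure-noise targets $\langle x_i-\bar x,e\rangle$ on the centred data returns $\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}e$. Replacing $e$ by this vector preserves the mean and damps the noise in directions of variance below $\lambda$.

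**Insight 2: The privacy cost is local in the spectrum.** The cost of this replacement is governed by the number of eigenvalues *near* $\lambda$, which should be at most about $n\varepsilon$. The number of eigenvalues *above* $\lambda$ may be nearly as large as $n$.

**Algorithmic Idea.** We release the sample mean with large isotropic noise and sweep $\lambda$ downwards. At scales where the spectrum is sparse, we take a private ridge step with less fresh noise. We skip the other scales.

**Our Contributions.** **(1)** We give an explicit function $\rho$ of the spectrum such that, for a polylogarithmic $\Gamma$,
$$\rho(\Sigma,\Gamma n,\varepsilon)\le\alpha^*(\Sigma,n,\varepsilon,\delta)\le\rho(\Sigma,n/\Gamma,\varepsilon)$$
whenever $n\varepsilon\ge\Gamma$ and $\delta\le\varepsilon/d$. **(2)** A single estimator attains the upper bound for all spectra. **(3)** We prove a dimension-free conversion from robustness to privacy. **(4)** We show that the optimal error is far from monotone in $\Sigma$, so no increasing function of the eigenvalues can describe it.

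## 2 Related Work

**Anisotropic private mean estimation.** For unknown $\Sigma$, Dagan et al. (2024) reach error $\alpha$ with
$$\widetilde O\Big(\frac{\operatorname{tr}\Sigma}{\alpha^2}+\frac{\sum_i\Sigma_{ii}^{1/2}}{\alpha\varepsilon}+\frac{d^{1/4}(\sum_i\Sigma_{ii}^{1/2})^{1/2}}{\sqrt\alpha\,\varepsilon}\Big)$$
samples. In a generic basis, $\sum_i\Sigma_{ii}^{1/2}$ is of order $\sqrt{d\operatorname{tr}\Sigma}$. Gaucher et al. (2026) prove separations from the known-covariance rate, including a factor $\sqrt d/n^{3/2}$ for diagonal covariances of effective dimension at most $\log d$. We give matching bounds for each spectrum and each $\varepsilon$.

**Noise shaped by the data.** Brown et al. (2021, 2023) and Duchi et al. (2023) add noise proportional to the empirical covariance, and require $n\gtrsim d/\varepsilon$. Jamshidi et al. (2026) show that Gaussian noise in regression targets preserves the mean gradient and makes the gradient covariance match the Hessian. Example 3.1 applies this device to ridge solutions.

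**Private subspaces.** Singhal and Steinke (2021) learn an exact $k$-dimensional subspace from $O(k+\log(1/\delta)/\varepsilon)$ samples. For an approximate subspace they use $O(k\log(1/\delta)/\varepsilon)$ samples and a large eigengap. Tsfadia (2024) studies such gaps for worst-case data. Our rate covers any number of gaps of any size, including gaps at ranks between $n\varepsilon$ and $n$.

**Robustness and privacy.** The conversions of Asi et al. (2023) and Hopkins et al. (2023) use volume arguments that depend on $d$. Ours uses propose-test-release (Dwork and Lei, 2009) and the averaging over intertwined sets of Brown et al. (2023). Its selector is a softened Steiner point. We analyse it as in nested convex body chasing (Bubeck et al., 2020), using the optimality condition for log-optimal portfolios (Bell and Cover, 1988).

**Lower bounds.** We use fingerprinting (Bun et al., 2014; Dwork et al., 2015) in its score form (Cai et al., 2023). We apply it to rotations between blocks of eigenvectors and chain the resulting inequalities along the spectrum.

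## 3 Warm-up: Regressing Out Injected Noise

We first ignore privacy. Write $R_\lambda=(\widehat\Sigma+\lambda I)^{-1}$ and $Q_\lambda=\lambda R_\lambda$, with $R_\infty=0$ and $Q_\infty=I$.

**Example 3.1.** *Given the data, let $m\sim\mathcal N(\bar x,F(\widehat\Sigma))$ for a function $F\ge0$. Let $m'=m+Q_\lambda(\bar x-m)+\tau\zeta$, where $\zeta\sim\mathcal N(0,I)$ is independent. Then $m'\sim\mathcal N(\bar x,F'(\widehat\Sigma))$, where*
$$F'(s)=\Big(\frac{s}{s+\lambda}\Big)^2F(s)+\tau^2.\tag{1}$$

This follows from $m'-\bar x=(I-Q_\lambda)(m-\bar x)+\tau\zeta$. A step is useful only if privacy permits a small $\tau$. The relevant quantities are
$$K(\lambda)=\sum_j\frac{s_j}{s_j+\lambda},\qquad D(\lambda)=\sum_j\frac{s_j\lambda}{(s_j+\lambda)^2},\qquad V(\lambda)=\lambda D(\lambda).$$
The effective dimension $K$ softly counts eigenvalues above $\lambda$, while $D$ softly counts those near $\lambda$. The function $V$ increases to $\operatorname{tr}\Sigma$, and $D(\lambda)/\lambda$ decreases.

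**Definition 3.2.** *For real $n>0$, a scale $\lambda$ is* open *if $D(\lambda)\le n\varepsilon$ and $K(\lambda)\le n$. Set*
$$\ell(s,u)=\int_s^u\mathbf 1[\lambda\text{ open}]\,\frac{d\lambda}{\lambda},\qquad f(s)=\frac1{(n\varepsilon)^2}\sup_{u\ge s}V(u)e^{-\ell(s,u)},$$
$$\rho(\Sigma,n,\varepsilon)^2=\frac{\operatorname{tr}\Sigma}{n}+\sum_{j=1}^df(s_j).$$

One can read $f(s)$ as the noise variance needed in a direction of variance $s$. Scale $u$ demands noise $V(u)/(n\varepsilon)^2$, and this demand decays only across open scales. Since $V$ is increasing,
$$\frac{s'}{s}f(s)\le e^{-\ell(s',s)}f(s)\le f(s')\le f(s)\qquad\text{for }s'\le s.\tag{2}$$

## 4 Ridge Steps Attain the Rate without Knowing $\Sigma$

Let $L=\ln(10nd\kappa/\delta)$.

**Theorem 4.1.** *Let $\Gamma=CL^7$ for a sufficiently large absolute constant $C$, and suppose $n\varepsilon\ge\Gamma$. There is an $(\varepsilon,\delta)$-DP estimator, depending only on $(n,d,\kappa,\varepsilon,\delta)$, with the following property. For every $\mu$ and every $\Sigma$ of condition number at most $\kappa$, with probability at least $0.9$,*
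$$\|\widehat\mu-\mu\|\le\rho(\Sigma,n/\Gamma,\varepsilon).$$

Two comments are in order. (i) Privacy holds for all datasets; Gaussianity and $\kappa$ are used only for accuracy. (ii) The factor $\Gamma$ multiplies the sample size. This matters because $\rho$ can fall abruptly as $n$ grows.

### 4.1 From Robustness to Privacy

Fix $w>0$ and an integer $p\ge2$. Call a set *thin* if it lies in a translate of the ellipsoid $(H+\frac{w^2}{p}I)^{1/2}\mathbb B$ for some $H\succeq0$ with $\operatorname{tr}H\le w^2$. Here $\mathbb B$ is the unit ball. For a family $\mathcal G$ of datasets and a vector statistic $\theta$ on it, let
$$A_k(X)=\text{closure of }\{\theta(X'):X'\in\mathcal G,\ X'\text{ differs from }X\text{ in at most }k\text{ rows}\}.$$

**Lemma 4.2.** *Let $p\ge C\ln(1/\delta)/\varepsilon$ and $\tau\ge Cw\sqrt{\ln p}$. There is an $(\varepsilon,\delta)$-DP mechanism with the following property. On every $X\in\mathcal G$ for which $A_p(X)$ is thin, it outputs a draw from $\mathcal N(c(X),\tau^2I)$, where $\|c(X)-\theta(X)\|\le3w$. On other inputs it may abort.*

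The mechanism does not need to know $H$, and the dimension plays no role.

### 4.2 The Estimator

Hats on $K,D,V$ mean that they are computed from $\widehat\Sigma$, with $\widehat K(\infty)=0$ and $\widehat V(\infty)=\operatorname{tr}\widehat\Sigma$. For a small constant $c_0$ and a large constant $C_1$, set
$$T=\lceil\log_2(16d\kappa)\rceil,\quad(\varepsilon_0,\delta_0)=\frac{(\varepsilon,\delta)}{3(T+1)},\quad\vartheta=\frac{10^{-3}}{T+1},\quad N_0=\frac{N}{C_1L^6}.$$

**Lemma 4.3.** *Suppose $N\ge CL^7$. There are $(\varepsilon_0,\delta_0)$-DP mechanisms $\mathrm{Trace}(\lambda)$ and $\mathrm{Step}(\lambda,m,\overline V,\tau)$ with the following property. Let $X$ be a Gaussian sample, and let the arguments depend only on $(\bar x,\widehat\Sigma)$ and independent randomness. Outside an event of probability $\vartheta$, conditionally on $X$ and the arguments:*

*(a) If $\widehat K(\lambda)\le2c_0n$, the output of $\mathrm{Trace}$ is within total variation $\vartheta$ of $2\widehat V(\lambda)e^{\zeta/(10L)}$, where $\zeta\sim\mathcal N(0,1)$.*

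*(b) If also $\overline V\ge\widehat V(\lambda)$ and*
$$\tau^2\ge CL^8\,\overline V(1+Z)/N^2,\qquad Z=\|\widehat\Sigma^{1/2}R_\lambda(\bar x-m)\|^2,\tag{3}$$
*the output of $\mathrm{Step}$ is within total variation $\vartheta$ of $\mathcal N(m+Q_\lambda(\bar x-m),\tau^2I)$.*

**Algorithm 1.** If any call aborts, output $0$.

1. Set $\overline V_0=\mathrm{Trace}(\infty)$, $\tau_0^2=\overline V_0/N_0^2$ and $\mu_0=\mathrm{Step}(\infty,0,\overline V_0,\tau_0)$.
2. For $t=1,\dots,T$:
   - Set $\lambda_t=2^{1-t}\overline V_0$ and $\overline K_t=\widehat K(\lambda_t)+\mathrm{Lap}(1/\varepsilon_0)$.
   - If $\overline K_t\le c_0n$, set $\overline V_t=\mathrm{Trace}(\lambda_t)$. Call $t$ *usable* if, in addition, $\overline V_t\le N_0\lambda_t$.
   - If $t$ is usable and $\tau_{t-1}^2\ge2\overline V_t/N_0^2$, *execute* it: set $\tau_t^2=\tau_{t-1}^2/2$ and $\mu_t=\mathrm{Step}(\lambda_t,\mu_{t-1},\overline V_t,\tau_t)$.
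   - Otherwise set $\tau_t=\tau_{t-1}$ and $\mu_t=\mu_{t-1}$.
3. Output $\mu_T$.

## 5 No Private Estimator Beats the Rate

We now show that noise cannot be shed faster, even by an estimator that knows the spectrum.

**Theorem 5.1.** *Let $n\varepsilon\ge1$ and $\delta\le\varepsilon/d$. For $\Gamma=C(1+\log_2\kappa)^5$ with a sufficiently large absolute constant $C$,*
$$\alpha^*(\Sigma,n,\varepsilon,\delta)\ge\rho(\Sigma,\Gamma n,\varepsilon).$$

Take $\Sigma$ diagonal. Draw $U$ from the Haar measure and, independently, $\mu\sim\mathcal N(0,R_0^2I)$. Let
$$x_l=\mu+Uy_l,\qquad y_l\sim\mathcal N(0,\Sigma),\qquad a=U^\top(\mathcal M(X)-\mu).$$
Thus $a$ is the error in the eigenbasis.

Partition the indices into nonempty blocks $I_b=\{j:u_b/2<s_j\le u_b\}$, where each $u_b$ has the form $s_12^{-k}$. There are $J\le1+\log_2\kappa$ blocks. Put $m_b=|I_b|$, and let $v_b=\|a_{I_b}\|^2/m_b$ be the squared error per coordinate in block $b$.

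The next three lemmas hold under the assumptions of Theorem 5.1, for any $(\varepsilon,\delta)$-DP estimator and any $N_1\ge N$. The first is the usual cost of privacy.

**Lemma 5.2.** *$\Pr[v_b<m_bu_b/N_1^2]\le6N/N_1+o(1)$ as $R_0\to\infty$.*

The second says that error in one block forces error in a lower one.

**Lemma 5.3.** *Let $u_c<u_b$, $m_b,m_c\ge N_1$ and $0<\eta\le1/2$. Then*
$$\Pr\Big[v_c<(1-\eta)^2\min\Big\{1,\frac{m_bm_cu_c}{N_1^2u_b}\Big\}v_b\Big]\le\frac{20N}{\eta^2N_1}.$$

The third says that error in a block much larger than the sample spreads to the whole space.

**Lemma 5.4.** *If $m_b\ge4n$, then $d\,v_b\le C\|a\|^2$ with probability at least $0.9$.*

## 6 Applications

### 6.1 A Gap beyond Rank $n\varepsilon$

**Corollary 6.1.** *Let $N\ge1$, $2N\le k\le\min(n,d)/2$ and $0<\gamma\le N^2/(kd)$. If $\Sigma$ has $k$ eigenvalues equal to $1$ and the rest equal to $\gamma$, then*
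$$\rho(\Sigma,n,\varepsilon)\asymp\frac kN+\frac kN\cdot\frac{d\sqrt\gamma}{N}.$$

With known covariance, the privacy error is about $k/N+d\sqrt\gamma/N$. Not knowing the eigenbasis therefore multiplies the cost of the small eigenvalues by $k/N$.

### 6.2 Less Variance Can Be Harder

**Corollary 6.2.** *In Corollary 6.1, take $\gamma=d^{-2}$ and $k\ge CN\ln d$. Obtain $\Sigma'\preceq\Sigma$ by lowering the $j$th eigenvalue to $\gamma^{(j-1)/k}$ for each $j\le k$. Then*
$$\rho(\Sigma,n,\varepsilon)\asymp\frac kN,\qquad\rho(\Sigma',n,\varepsilon)\gtrsim\frac1N\sqrt{\frac{dk}{\ln d}}.$$

For example, take $\varepsilon=n^{-1/2}$, $k=\lfloor n^{3/4}\rfloor$, $\delta=\varepsilon/d$, and $d\ge n$ polynomial in $n$. For large $n$, the hypotheses survive multiplying or dividing the sample size by $\Gamma$. By Theorems 4.1 and 5.1, the smaller covariance has an optimal error that is larger by a factor $\widetilde\Omega(\sqrt{d/k})$.

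## 7 Conclusion and Future Work

We characterised private Gaussian mean estimation with an unknown eigenbasis, for every spectrum and every $\varepsilon\le1$, up to polylogarithmic factors in the sample size.

Three questions remain. Can the rate be attained in polynomial time? What is the rate for exponentially large condition numbers, where our factors of $\log\kappa$ become significant? Finally, our lower bound ranges over rotations, so it does not cover the case where $\Sigma$ is promised to be diagonal.

## A PRELIMINARIES

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Unindexed constants $c,C>0$ are absolute and may change between occurrences.

Let $Y\in\mathbb R^{n\times d}$ have rows $(x_i-\bar x)^\top/\sqrt n$. Then $\widehat\Sigma=Y^\top Y$, and we denote its ordered eigenvalues by $\hat s_j$. We write $Y_B$ for the rows indexed by $B$.

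### A.2 Useful Prior Results

**Fact A.1** (Dwork and Roth, 2014; Geng et al., 2020). Privacy parameters add under adaptive composition. Adding $\mathcal N(0,\tau^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\tau\ge C\Delta\sqrt{\ln(1/\delta)}/\varepsilon$. Adding $\mathrm{Lap}(1/\varepsilon)$ to a scalar of sensitivity one is $(\varepsilon,0)$-DP. It remains $(\varepsilon,\delta)$-DP if the noise is conditioned to lie in $[-r,r]$ with $r\ge C\ln(1/\delta)/\varepsilon$.

**Fact A.2** (Laurent and Massart, 2000). For standard Gaussian $g$ and $H\succeq0$,
$$\Pr\big[|g^\top Hg-\operatorname{tr}H|>2\|H\|_F\sqrt t+2\|H\|t\big]\le2e^{-t}.$$

**Fact A.3** (standard concentration). A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^m$ exceeds its mean by $t$ with probability at most $2e^{-cmt^2}$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. An $n\times m$ standard Gaussian matrix has expected squared norm at most $C(n+m)$.

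**Fact A.4** (Koltchinskii and Lounici, 2017). The second-moment matrix $\widehat H$ of $m$ independent samples from $\mathcal N(0,H)$ satisfies
$$\mathbb E\|\widehat H-H\|\le C\big(\sqrt{\|H\|\operatorname{tr}H/m}+\operatorname{tr}H/m\big).$$

**Fact A.5** (Anderson, 1955). Among balls of a given radius, a centred Gaussian gives the largest mass to the centred ball.

## B PROOFS

### B.1 Proof of Lemma 4.2

**The selector.** Let $\beta=p/w$ and let $g$ be standard Gaussian. For a nonempty compact set $A$ and a probability measure $\nu$ on $A$, define
$$h_\nu(g)=\frac1\beta\ln\int e^{\beta\langle g,a\rangle}d\nu(a),\qquad\Phi(A)=\max_\nu\mathbb Eh_\nu(g).$$
The maximum exists by weak compactness. By strict concavity of the logarithm, all maximisers give the same function, which we call $h_A$. The potential $\Phi$ is nonnegative and monotone under inclusion. Using Gaussian integration by parts, set
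$$c(A)=\mathbb E\nabla h_A(g)=\mathbb E[g\,h_A(g)]\in\operatorname{conv}A.$$

A thin set has diameter at most $3w$. Its points can be written as $a_0+H^{1/2}u+(w/\sqrt p)u'$, where $u,u'\in\mathbb B$ depend affinely on the point. Bound the contribution of $H^{1/2}u$ by $\|H^{1/2}g\|$ and apply Jensen's inequality to the last summand. This gives
$$\Phi(A)\le\sqrt{\operatorname{tr}H}+\frac{\beta w^2}{2p}\le\frac{3w}2.\tag{4}$$

**Nested sets.** We claim that if $A\subseteq A'$ and $A'$ is thin, then
$$\|c(A')-c(A)\|\le C\sqrt{\ln p}\,\big(\Phi(A')-\Phi(A)+w/p\big).\tag{5}$$

Let $\Delta=h_{A'}-h_A$. Mixing a maximiser for $A$ into one for $A'$ cannot increase the objective. Hence $\mathbb E\ln(1-t+te^{-\beta\Delta})\le0$ for $0<t<1$. Dividing by $t$ and letting $t\downarrow0$, Fatou's lemma gives $\mathbb Ee^{-\beta\Delta}\le1$. The negative part of $\Delta$ therefore has mean at most $1/\beta$, and
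$$\mathbb E|\Delta|\le\Phi(A')-\Phi(A)+2w/p.$$

The function $\Delta$ is $3w$-Lipschitz, because its gradient is a difference of two points of $\operatorname{conv}A'$. Fact A.3 and (4) give $\mathbb E\Delta^2\le12w^2$. For any unit vector $v$ and any $r>0$,
$$|\mathbb E\langle g,v\rangle\Delta|\le r\,\mathbb E|\Delta|+\sqrt{12}\,w\,\big(\mathbb E\langle g,v\rangle^2\mathbf 1[|\langle g,v\rangle|>r]\big)^{1/2}.$$
Taking $r=C\sqrt{\ln p}$ proves (5).

**Averaging.** Let $q=\lfloor p/4\rfloor$. Call $X$ *safe* if $A_q(X)\ne\emptyset$ and $A_{3q}(X)$ is thin. For safe $X$, put
$$c(X)=\frac1q\sum_{k=q+1}^{2q}c(A_k(X)).$$
Let $X,X'$ be safe neighbours. Both $A_k(X)$ and $A_k(X')$ lie between $A_{k-1}(X)$ and $A_{k+1}(X)$. Comparing each with $A_{k+1}(X)$ through (5) gives
$$\|c(A_k(X))-c(A_k(X'))\|\le C\sqrt{\ln p}\,\big(\Phi(A_{k+1}(X))-\Phi(A_{k-1}(X))+w/p\big).$$
The sum over $k$ telescopes. By (4), $\|c(X)-c(X')\|\le Cw\sqrt{\ln p}/p$.

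**The mechanism.** Let $r(X)$ be the Hamming distance to the nearest unsafe dataset, capped at $p$. It has sensitivity one. Add $\mathrm{Lap}(2/\varepsilon)$ noise conditioned to lie in $[-q/2,q/2]$. Abort if the result is at most $q/2$, and otherwise output a draw from $\mathcal N(c(X),\tau^2I)$.

The test is $(\varepsilon/2,\delta/2)$-DP and always aborts on unsafe inputs. For two safe neighbours, privacy follows from Fact A.1. If one neighbour is unsafe, the other passes the test with probability at most $\delta/2$, so privacy again holds.

If $X\in\mathcal G$ and $A_p(X)$ is thin, every dataset within distance $q$ of $X$ is safe. The test then passes. Both $c(X)$ and $\theta(X)$ lie in $\operatorname{conv}A_p(X)$, which has diameter at most $3w$. ∎

In our applications, $\mathcal G$ and $\theta$ (or $e^\theta$) are semialgebraic. Uniqueness of $h_A$ makes $c(A)$ Hausdorff-continuous, so the resulting mechanisms are measurable.

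### B.2 Proof of Lemma 4.3

Let $p=\lceil C\ln(1/\delta_0)/\varepsilon_0\rceil$, so that $p/n\le CL^2/N$ is small. We first show that no small set of rows is unusually large.

**Lemma B.1.** *Let the matrix $A$ depend only on $(\bar x,\widehat\Sigma)$ and independent randomness, and let $1\le k\le n$. With probability at least $1-\vartheta/4$, every $B$ with $|B|\le k$ satisfies*
$$\|Y_BA\|^2\le\frac Cn\big(\operatorname{tr}(A^\top\widehat\Sigma A)+kL\|A^\top\widehat\Sigma A\|\big).$$

*Proof.* Multiplying the data matrix on the left by an orthogonal matrix that fixes $\mathbf 1$ preserves its law, $\bar x$ and $\widehat\Sigma$. We may therefore replace $Y$ by $OY$, with $O$ uniform among such matrices, and condition on $Y$ and $A$.

For a fixed unit $v\in\mathbb R^n$, the norm $\|A^\top Y^\top O^\top v\|$ is stochastically at most $\|A^\top Y^\top\omega\|$, where $\omega$ is a uniform unit vector in $\mathbf 1^\perp$. The latter has mean square $\operatorname{tr}(A^\top\widehat\Sigma A)/(n-1)$ and Lipschitz constant $\|A^\top\widehat\Sigma A\|^{1/2}$. Apply Fact A.3 and a union bound over $1/2$-nets of the unit spheres on all supports of size $k$. These nets have at most $(5n)^k$ points in total. ∎

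Drop the subscript $\lambda$, and put $z=\bar x-m$ and $G=Q\widehat\Sigma Q+(\overline V/p)I$. Apply Lemma B.1 with $k=p$ to $R^{1/2}$, $Rz$ and $QG^{-1/2}$, and with $k=1$ to $Q$. Note that $\operatorname{tr}(Q\widehat\Sigma Q)=\widehat V$, so $\operatorname{tr}(G^{-1}Q\widehat\Sigma Q)\le p$ when $\overline V\ge\widehat V$.

Set $\eta^2=CpL/n\le CL^3/N$, so that $\eta\le1/8$. Outside an event of probability $\vartheta$, the hypotheses imply that for all $|B|\le p$,
$$\|Y_BR^{1/2}\|\le\tfrac12,\quad\|Y_BQ\|_F^2\le\eta^2\widehat V,\quad\|Y_BRz\|\le\eta\sqrt Z,\quad\|Y_BQG^{-1/2}\|\le\eta.\tag{6}$$
Only the last bound needs $\overline V\ge\widehat V$.

**Deleting rows.** Let $S=[n]\setminus B$. A subscript $S$ means that a quantity is computed from the rows in $S$, centred at their own mean. We keep the normalisation $1/n$ in the covariance. Then
$$\bar x_S-\bar x=-\frac{\sqrt n}{|S|}Y_B^\top\mathbf 1,\qquad\widehat\Sigma_S=\widehat\Sigma-Y_B^\top WY_B,\qquad W=I+\frac{\mathbf 1\mathbf 1^\top}{|S|}\preceq2I.$$
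The Woodbury identity and (6) give
$$Q_S-Q=QY_B^\top MY_BR,\qquad M=(W^{-1}-Y_BRY_B^\top)^{-1},\qquad0\prec M\preceq4I.\tag{7}$$

Both mechanisms are instances of Lemma 4.2 with parameters $(\varepsilon_0,\delta_0)$ and $w=\tau/(C_2L)$. For large $C_2$ that lemma applies. Its bias of at most $3w$ changes the Gaussian output by at most $3w/\tau\le\vartheta$ in total variation. It remains to define $\mathcal G$, and to show that $X\in\mathcal G$ and that $A_p(X)$ is thin.

**Part (a).** Take $\theta=\ln\widehat V$ and $\tau=1/(10L)$, and return twice the exponential of the output. Let $\mathcal G$ consist of the datasets for which $\widehat V_S>0$ and $|\theta_S-\theta|\le w/2$ whenever $|S|\ge n-p$.

For finite $\lambda$ we have $\widehat V=\lambda\operatorname{tr}(Q-Q^2)$. Since $Q_S\succeq Q$ and $\|I-Q-Q_S\|\le1$,
$$|\widehat V_S-\widehat V|\le\lambda\operatorname{tr}(Q_S-Q)\le4\|Y_BQ\|_F^2\le4\eta^2\widehat V.$$
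For $\lambda=\infty$, the same final bound follows from the formula for $\widehat\Sigma_S$. Thus $|\theta_S-\theta|\le8\eta^2\le w/2$, and $X\in\mathcal G$.

If $X'\in\mathcal G$ agrees with $X$ on such a set $S$, then $\theta_S(X')=\theta_S(X)$. Hence $|\theta(X')-\theta(X)|\le w$, and $A_p(X)$ is thin.

**Part (b).** Take
$$\theta_S=m+Q_S(\bar x_S-m),\qquad G_S=Q_S\widehat\Sigma_SQ_S+(\overline V/p)I,\qquad r=w/(5\overline V^{1/2}).$$
Let $\mathcal G$ consist of the datasets for which $\|G_S^{-1/2}(\theta_S-\theta)\|\le2r$ whenever $|S|\ge n-p$.

For our sample, (7) gives $\theta_S-\theta=QY_B^\top v$, where
$$v=MY_BRz-\frac{\sqrt n}{|S|}(I+MY_BRY_B^\top)\mathbf 1,\qquad\|v\|\le4\eta\sqrt Z+4\sqrt{p/n}\le6\eta\sqrt{1+Z}.$$
By (6) and (3),
$$\|G^{-1/2}(\theta_S-\theta)\|\le6\eta^2\sqrt{1+Z}\le r.\tag{8}$$

Next we compare $G_S$ with $G$. Let $u^\top Gu=1$. The transpose of (7), together with $\widehat\Sigma_S\preceq\widehat\Sigma$, gives
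$$\|\widehat\Sigma_S^{1/2}(Q_S-Q)u\|\le\|\widehat\Sigma^{1/2}R^{1/2}\|\,\|R^{1/2}Y_B^\top\|\,\|M\|\,\|Y_BQu\|\le2\eta.$$
Also,
$$\|\widehat\Sigma_S^{1/2}Qu\|^2+(\overline V/p)\|u\|^2=1-\|W^{1/2}Y_BQu\|^2\in[1-2\eta^2,1].$$
The triangle inequality now yields $G/4\preceq G_S\preceq4G$. With (8), this shows that $X\in\mathcal G$.

Finally, suppose $X'\in\mathcal G$ agrees with $X$ on $S$. The two datasets share $\theta_S$ and $G_S$, so
$$\|G^{-1/2}(\theta(X')-\theta(X))\|\le4r+r=5r.$$
Therefore $A_p(X)$ is thin, with $H=25r^2Q\widehat\Sigma Q$. ∎

### B.3 Proof of Theorem 4.1

**Privacy.** Deleting a row increases $Q_\lambda$ by a positive semidefinite matrix of rank at most one and norm at most one. So $\widehat K=d-\operatorname{tr}Q_\lambda$ has sensitivity one. The algorithm makes at most $3(T+1)$ calls, each $(\varepsilon_0,\delta_0)$-DP, and Fact A.1 applies.

In the rest of the proof, openness, $\ell$ and $f$ refer to the sample size $n/\Gamma$.

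**The empirical spectrum.** Let $\lambda_*=\inf\{\lambda>0:K(\lambda)\le n/\Gamma\}$. The matrix $n\widehat\Sigma$ is Wishart with $n-1$ degrees of freedom. Apply Fact A.4 and Markov's inequality with $H=\Sigma(\Sigma+\lambda_*I)^{-1}$. With probability at least $0.99$,
$$\tfrac12(s_j+\lambda)\le\hat s_j+\lambda\le2(s_j+\lambda)\qquad\text{for all }j\text{ and all }\lambda\ge\lambda_*.\tag{9}$$

Let $P_k$ project onto the last $d-k$ eigenvectors of $\Sigma$. By Fact A.2, with probability at least $1-2de^{-cn}\ge0.99$, each $\operatorname{tr}(P_k\widehat\Sigma)$ is within a factor two of $\operatorname{tr}(P_k\Sigma)$. The variational characterisation of eigenvalue sums then gives $\sum_{j>k}\hat s_j\le2\sum_{j>k}s_j$. For $\lambda\ge\lambda_*$, it follows that
$$\widehat D(\lambda)\le\sum_{s_j>\lambda}\frac{2\lambda}{s_j+\lambda}+\sum_{s_j\le\lambda}\frac{2s_j}\lambda\le8D(\lambda),\qquad\widehat K(\lambda)\le4K(\lambda).\tag{10}$$

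**The ideal run.** Replace each call to Trace and Step by the distribution it approximates in Lemma 4.3. All arguments then depend only on $(\bar x,\widehat\Sigma)$ and independent noise. Except with probability $2(T+1)\vartheta$, every estimate that is computed satisfies
$$|\overline K_t-\widehat K(\lambda_t)|\le c_0n/2,\qquad\widehat V(\lambda_t)\le\overline V_t\le4\widehat V(\lambda_t),$$
where $\lambda_0=\infty$. We work on these events. In particular,
$$\lambda_1\ge\hat s_1,\qquad\tfrac12\operatorname{tr}\Sigma\le\lambda_1\le8\operatorname{tr}\Sigma,\qquad\lambda_T\le s_d.$$

The scales, the noise levels and the set of executed indices do not depend on the noise used by Step. Conditionally on them and on the data, Example 3.1 gives $\mu_t\sim\mathcal N(\bar x,F_t(\widehat\Sigma))$. Let $k(s)=\max\{k\le T:\lambda_k\ge s\}$. We claim that
$$F_t(s)\le(t+1)\,\tau^2_{\min(t,k(s))}.\tag{11}$$
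This follows by induction from (1). An executed step with $\lambda_t\ge s$ divides the old variance by at least four and halves $\tau^2$. An executed step with $\lambda_t<s$ increases the variance by at most $\tau_t^2\le\tau_{k(s)}^2$.

**Every executed step satisfies (3).** At $t=0$ this holds because $Z=0$. Let $t\ge1$ be executed, so that $\widehat D(\lambda_t)\le N_0$. The conditional mean of $Z$ is
$$\sum_jF_{t-1}(\hat s_j)\frac{\hat s_j}{(\hat s_j+\lambda_t)^2}.$$
By (11), the terms with $k(\hat s_j)\ge t$ contribute at most $2T\tau_t^2N_0/\lambda_t$.

For $1\le k<t$, let $n_k$ count the $\hat s_j$ in $(\lambda_{k+1},\lambda_k]$. These terms contribute at most $2Tn_k\tau_k^2/\lambda_k$. Let $t'\le t$ be the first executed index after $k$. Then $\tau_k^2=2\tau_{t'}^2$, and
$$N_0\ge\widehat D(\lambda_{t'})\ge\frac{n_k\lambda_{t'}}{4\lambda_k}.$$
Since $\tau_t^2/\lambda_t$ is nondecreasing in $t$, we obtain $n_k\tau_k^2/\lambda_k\le8N_0\tau_t^2/\lambda_t$.

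Summing over $k$ and using Fact A.2, we get $Z\le CL^3N_0\tau_t^2/\lambda_t$ except with probability $\vartheta$. Execution requires $\overline V_t\le N_0\lambda_t$ and $\overline V_t\le N_0^2\tau_t^2$. Hence
$$\overline V_t(1+Z)\le CL^3N_0^2\tau_t^2,$$
which implies (3) by the choice of $N_0$.

Lemma 4.3 therefore applies to each call along the ideal run. Coupling the real and ideal runs call by call costs at most a further $4(T+1)\vartheta$ in probability.

**The noise levels follow $f$.** Call $t\ge1$ *good* if $[\lambda_t/2,\lambda_t]$ contains an open scale. Then $K(\lambda_t)\le n/\Gamma$ and $D(\lambda_t)\le2N/\Gamma$. By (10), $t$ is usable and $\overline V_t\le32V(\lambda_t)$.

Fix $1\le k\le T$. Let $r\le k$ be the last good index that was not executed, or $r=0$ if there is none. Put $u=\lambda_{\max(r,1)}$.

- If $r\ge1$, the execution rule gives $\tau_r^2\le64V(u)/N_0^2$.
- If $r=0$, then $V(u)\ge\operatorname{tr}\Sigma/9$, so $\tau_0^2\le72V(u)/N_0^2$.

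Let $h$ count the good indices in $(r,k]$. All of them are executed, and $\ell(\lambda_k,u)\le(h+1)\ln2$. Thus
$$\tau_k^2\le2^{-h}\tau_r^2\le\frac{144}{N_0^2}V(u)e^{-\ell(\lambda_k,u)}\le144\Big(\frac{N}{\Gamma N_0}\Big)^2f(\lambda_k).\tag{12}$$

**The error.** By (9) and $\lambda_T\le s_d$, we have $\lambda_{k(\hat s_j)}\le8\max(s_j,\lambda_*)$. No scale below $\lambda_*$ is open, so (2) gives $f(\lambda_{k(\hat s_j)})\le8f(s_j)$. Combining this with (11) and (12),
$$\operatorname{tr}F_T(\widehat\Sigma)\le CL\Big(\frac{C_1L^6}{\Gamma}\Big)^2\sum_jf(s_j).$$
By Markov's inequality, with probability at least $0.98$,
$$\|\mu_T-\bar x\|^2\le100\operatorname{tr}F_T(\widehat\Sigma)\quad\text{and}\quad\|\bar x-\mu\|^2\le100\operatorname{tr}\Sigma/n.$$
A large constant in $\Gamma$ gives the stated error. All failure probabilities sum to less than $0.1$. ∎

### B.4 Proofs of Lemmas 5.2–5.4

We use the following standard fingerprinting inequality.

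**Lemma B.2.** *Let $x_1,\dots,x_n$ be i.i.d. and let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Suppose that for every fixed output $o$,*
$$\mathbb E_x\phi(o,x)=0,\qquad\mathbb E_x|\phi(o,x)|\le\sigma,\qquad|\phi(o,x)|\le\bar\phi(x).$$
*Then $|\mathbb E\sum_l\phi(\mathcal M(X),x_l)|\le2n(\varepsilon\sigma+\delta\,\mathbb E\bar\phi)$.*

*Proof.* Let $\xi=\phi(\mathcal M(X),x_l)$. Define $\xi'$ likewise, but run $\mathcal M$ with row $l$ resampled. Then $\mathbb E\xi'_+=\mathbb E\xi'_-\le\sigma/2$. Integrating the privacy inequality gives
$$\mathbb E\xi_+\le e^\varepsilon\mathbb E\xi'_++\delta\mathbb E\bar\phi,\qquad\mathbb E\xi_-\ge e^{-\varepsilon}\mathbb E\xi'_--\delta\mathbb E\bar\phi.$$
Subtract, sum over $l$, and repeat with $-\phi$. ∎

We apply this conditionally on $(\mu,U)$. Write $g_l=\Sigma^{-1/2}y_l$.

**Proof of Lemma 5.2.** Abbreviate $(I_b,m_b,u_b)$ to $(I,m,u)$, and let $r=m\sqrt u/N_1$. Let $\psi$ be the projection onto the ball of radius $r$ in $\mathbb R^I$. Its divergence is nonnegative, and equals $m$ inside the ball. Integrating by parts in $\mu$ gives
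$$m\Pr[\|a_I\|<r]\le\mathbb E\operatorname{div}\psi(a_I)=\mathbb E\Big\langle\psi(a_I),\sum_l(\Sigma^{-1}y_l)_I-\frac{(U^\top\mu)_I}{R_0^2}\Big\rangle.$$
The prior term has magnitude at most $r\sqrt m/R_0$. For the sum, Lemma B.2 applies with $\sigma=r\sqrt{2/u}$ and $\mathbb E\bar\phi\le\sigma\sqrt m$. Since $\delta\sqrt m\le\varepsilon$, the sum contributes at most $4N\sigma\le6mN/N_1$. ∎

**Proof of Lemma 5.3.** Write $(I,m,u)$ for block $b$ and $(I',m',u')$ for block $c$. Put
$$P=\|a_I\|^2,\quad P'=\|a_{I'}\|^2,\quad t=\frac{P'}P,\quad t_0=(1-\eta)\frac{m'}m\min\Big\{1,\frac{mm'u'}{N_1^2u}\Big\}.$$
We must bound $\pi=\Pr[P>0,\ t<(1-\eta)t_0]$.

Choose a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $[0,(1-\eta)t_0]$, vanishes beyond $t_0$, and satisfies $|\psi'|\le2/(\eta t_0)$. For $i\in I$ and $j\in I'$, let
$$h_{ij}(a)=a_ia_j\psi(t)/P,$$
with $h_{ij}=0$ when $P=0$. Along rotations of the $(i,j)$ plane, this function is bounded and has a bounded derivative.

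The Haar measure is invariant under right multiplication by these rotations. Differentiating this invariance gives
$$\mathbb E[(a_j\partial_i-a_i\partial_j)h_{ij}(a)]=\mathbb E\Big[h_{ij}(a)\sum_l\Big(\frac1{s_i}-\frac1{s_j}\Big)y_{li}y_{lj}\Big].\tag{13}$$
We sum (13) over $i\in I$ and $j\in I'$.

On the left, writing $F=\psi(P'/P)/P$, the integrand becomes
$$(mP'-m'P)F+2PP'(\partial_P-\partial_{P'})F=-(m'-mt+2t)\psi(t)-2t(1+t)\psi'(t).$$
On the support of $\psi$ we have $m'-mt\ge\eta m'$. The left side is therefore at most
$$-\eta m'\pi+4(1+m'/m)/\eta.$$

On the right we obtain $\mathbb E\sum_l\phi(a,y_l)$, where
$$\phi(a,y)=\frac{\psi(t)}P\Big(\langle a_I,(\Sigma^{-1}y)_I\rangle\langle a_{I'},y_{I'}\rangle-\langle a_I,y_I\rangle\langle a_{I'},(\Sigma^{-1}y)_{I'}\rangle\Big).$$
For fixed $a$ this has mean zero, because $y_I$ and $y_{I'}$ are independent. Its mean absolute value is at most
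$$\sigma=3\sqrt{t_0u/u'}\le3m'/N_1.$$
It is also bounded by $\sigma\|g_I\|\|g_{I'}\|$, which has mean at most $\sigma d$. By Lemma B.2, the right side has magnitude at most $12Nm'/N_1$.

Combining the two estimates,
$$\pi\le\frac4{\eta^2}\Big(\frac1m+\frac1{m'}\Big)+\frac{12N}{\eta N_1}\le\frac{20N}{\eta^2N_1}.\qquad∎$$

**Proof of Lemma 5.4.** Condition on $\mu$ and abbreviate $(I_b,m_b,u_b)$ to $(I,m,u)$. Let $\omega$ be the unit vector along $\mathcal M(X)-\mu$, or zero if that error vanishes. It suffices to show that $\|(U^\top\omega)_I\|^2\le Cm/d$ with probability at least $0.9$.

Since $d\ge4n$, the vectors $\xi_l=Uy_l$ are almost surely linearly independent. Let $z_1,\dots,z_n$ be the dual basis in their span, and let $\omega_\perp$ be the part of $\omega$ orthogonal to that span. Then
$$(U^\top\omega)_I=\sum_l\langle\omega,z_l\rangle(y_l)_I+(U^\top\omega_\perp)_I.\tag{14}$$

Condition on all $y_l$, all $\xi_l$ and the output. Then $U$ is uniform among the orthogonal maps taking each $y_l$ to $\xi_l$. So $U^\top\omega_\perp$ is uniform on a sphere of radius at most one in a subspace of dimension $d-n$. The last term of (14) thus has expected squared norm at most $m/(d-n)\le2m/d$.

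For the first term, condition instead on all the $y$'s and on $\xi_k$ for $k\ne l$. Now $z_l$ has fixed length and a uniform direction in a subspace of dimension $d-n+1$. It is conditionally independent of a run of $\mathcal M$ in which $x_l$ is replaced by $\mu$. Privacy gives
$$\mathbb E\langle\omega,z_l\rangle^2\le\Big(\frac{e^\varepsilon}{d-n+1}+\delta\Big)\mathbb E\|z_l\|^2\le\frac Cd\,\mathbb E\|z_l\|^2.$$

The quantity $\|z_l\|^{-2}$ is the squared distance from $y_l$ to the span of the other $y$'s. Restricting to $I$ bounds it below by $u/2$ times a $\chi^2_{m-n+1}$ variable. Hence $\mathbb E\|z_l\|^2\le4/(um)$, and
$$\mathbb E\sum_l\langle\omega,z_l\rangle^2\le\frac{Cn}{dum}.$$
By Fact A.3, the matrix with columns $(y_l)_I$ has expected squared norm at most $Cum$. Three applications of Markov's inequality bound the squared norm of (14) by $C(n+m)/d\le Cm/d$, with probability at least $0.9$. ∎

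### B.5 Proof of Theorem 5.1

Suppose $\mathcal M$ attains error $\alpha$ in the sense of the Problem. Openness, $\ell$ and $f$ now refer to the sample size $\Gamma n$. Let $N_1=C_3J^4N$ for a large constant $C_3$, and let $\eta=1/(4J)$.

**Windows.** Define
$$d_b(x)=m_b\min(u_b/x,\,x/u_b),\qquad\text{so that}\qquad D(x)\le2J\max_bd_b(x).$$
Call $b$ *heavy* if $m_b\ge N_1$. The *window* of a heavy block is
$$\mathcal W_b=\{x:d_b(x)\ge N_1\}=[u_bN_1/m_b,\ u_bm_b/N_1].$$
If $\mathcal W_b\subseteq\mathcal W_c$, then $d_b\le d_c$ everywhere, and in particular $m_b\le m_c$.

Call a heavy block *maximal* if its window lies in no other window. Both endpoints of maximal windows are ordered in the same way as the values $u_b$.

Among maximal blocks with $m_b\ge4n$, let $b_*$ have the largest $u_b$, and put $u_*=u_{b_*}$. If there is no such block, put $u_*=0$.

We claim that **every $\lambda\ge u_*$ outside all windows is open**. First, $D(\lambda)\le2JN_1\le\Gamma N$. Next, a block with $u_b\le\lambda$ contributes at most $d_b(\lambda)<N_1$ to $K(\lambda)$.

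A block with $u_b>\lambda$ has $m_b<\max(4n,N_1)$. Otherwise its window would lie in a maximal window $\mathcal W_c$ with $m_c\ge4n$. Then $u_c\le u_*\le\lambda<u_b$, which puts $\lambda$ in $\mathcal W_c$. Thus $K(\lambda)\le J(4n+N_1)\le\Gamma n$, proving the claim.

**A favourable outcome.** Given $U$ and the data, $\mu$ is Gaussian. For large $R_0$ its covariance $H$ satisfies $H\succeq\Sigma/(2n)$. For any $\xi>0$, Fact A.5 and the exponential Markov inequality give
$$\Pr[\|a\|^2\le\xi\operatorname{tr}H]\le e^{1/2}\det\Big(I+\frac{H}{\xi\operatorname{tr}H}\Big)^{-1/2}\le\sqrt{e\xi}.$$
So $\operatorname{tr}\Sigma/n\le C\|a\|^2$ with probability at least $0.9$.For large $C_3$ and $R_0$, the failure events of Lemmas 5.2 and 5.3, over all blocks and all heavy pairs, have total probability at most $0.1$. Apply Lemma 5.4 to $b_*$ if it exists. With positive probability, all these conclusions hold and $\|a\|\le\alpha$. Fix such an outcome. The rest of the proof is deterministic.

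**Chaining the blocks.** Let $c$ be maximal with $u_c\ge u_*$. For every maximal $b$ and every $x\in\mathcal W_b$ with $x\ge u_c$, we claim that
$$m_bu_b\,e^{-\ell(u_c,x)}\le2N_1^2v_c.\tag{15}$$
If $u_b\le u_c$, the ordering of right endpoints and Lemma 5.2 give $m_bu_b\le m_cu_c\le N_1^2v_c$.

Otherwise, apply Lemma 5.3 to consecutive maximal blocks from $b$ down to $c$. The minimum in that lemma equals $e^{-h}$, where $h$ is the logarithmic length of the gap between the two windows, or zero if they overlap. These gaps are disjoint, lie in $[u_c,x]$, and meet no window. They are therefore open. Since $(1-\eta)^{2J}\ge1/2$, we get
$$v_c\ge\tfrac12e^{-\ell(u_c,x)}v_b.$$
Lemma 5.2 for $b$ now gives (15).

Consider any $x\ge u_c$. If $x$ lies in a window, then $\max_bd_b(x)$ is attained by a maximal $b$ with $x\in\mathcal W_b$. Hence $V(x)\le2Jx\,d_b(x)\le2Jm_bu_b$.

If $x$ lies in no window, let $x'=m_bu_b/N_1\ge u_c$ be the nearest right endpoint of a maximal window below $x$. The interval $(x',x]$ is open and $V(x)\le2JN_1x$, so
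$$V(x)e^{-\ell(u_c,x)}\le2Jm_bu_b\,e^{-\ell(u_c,x')}.$$

In both cases (15) applies. Writing $\chi=(N_1/(\Gamma N))^2$, we conclude that
$$f(u_c)\le4J\chi\,v_c\qquad\text{for every maximal }c\text{ with }u_c\ge u_*.\tag{16}$$

**Summing over blocks.** We show that every block satisfies
$$m_bf(u_b)\le CJ\chi\|a\|^2.\tag{17}$$

*Maximal blocks.* If $u_b\ge u_*$, use (16) and $m_bv_b\le\|a\|^2$. If $u_b<u_*$, then (2), (16) and Lemma 5.4 give
$$m_bf(u_b)\le d\,f(u_*)\le4J\chi\,d\,v_{b_*}\le CJ\chi\|a\|^2.$$

*Blocks with $u_b$ at or below the right endpoint of some window.* There is a maximal $c$ with $m_b\le m_c\min(1,u_c/u_b)$. If $b$ is heavy, take any maximal $c$ with $\mathcal W_b\subseteq\mathcal W_c$. If not, take the maximal $c$ with the largest right endpoint. By (2), $m_bf(u_b)\le m_cf(u_c)$, and the previous case applies.

*Blocks above all windows.* Every $x\ge u_b$ is open. For such $x$ and any block $c$, we have $d_c(x)\le m_c\sqrt{u_c/u_b}$. Therefore
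$$(\Gamma N)^2m_bf(u_b)=m_bu_b\sup_{x\ge u_b}D(x)\le2J\,m_b\sqrt{u_b}\,\max_cm_c\sqrt{u_c}\le2JN_1^2\|a\|^2,$$
where the last step is Lemma 5.2. This proves (17).

Summing (17) and using the monotonicity of $f$,
$$\rho(\Sigma,\Gamma n,\varepsilon)^2\le\Big(\frac C\Gamma+CJ^2\chi\Big)\|a\|^2\le\alpha^2,$$
once the constant in $\Gamma$ is large enough. ∎

### B.6 Proofs of Corollaries 6.1 and 6.2

For Corollary 6.1, every $\lambda\in[\gamma,1]$ satisfies
$$\frac{k\lambda}4+\frac{d\gamma}{8\lambda}\le D(\lambda)\le k\lambda+\frac{d\gamma}\lambda,\qquad K(\lambda)\le k+\frac{d\gamma}\lambda.$$
The open scales in $[\gamma,1]$ thus contain $[2d\gamma/N,\,N/(2k)]$, when this interval is nonempty. They are contained in $[d\gamma/(8N),\,4N/k]$. Hence $e^{-\ell(\gamma,1)}\asymp kd\gamma/N^2$.

For $u\ge1$ we have $V(u)\asymp k$. This gives $f(1)\asymp k/N^2$ and
$$\sup_{u\ge1}V(u)e^{-\ell(\gamma,u)}\asymp k^2d\gamma/N^2.$$
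For $\gamma\le u\le1$,
$$V(u)e^{-\ell(\gamma,u)}\lesssim d\gamma+ku^2\,\frac{d\gamma}{N\min(u,N/k)}\lesssim\frac{k^2d\gamma}{N^2}.$$
Therefore $f(\gamma)\asymp k^2d\gamma/N^4$. Summing over the eigenvalues proves the corollary, since $\operatorname{tr}\Sigma/n\le1\le k^2/N^2$.

For Corollary 6.2, the claim about $\Sigma$ follows by substitution. For $\Sigma'$, each $\lambda\in[\gamma,1]$ is within a factor two of at least $ck/\ln d$ eigenvalues. So $D(\lambda)\ge ck/\ln d>N$ throughout this interval, and none of its scales is open. Consequently,
$$f(\gamma)\ge\frac{V(1)}{N^2}\ge\frac{ck}{N^2\ln d}.$$
At least $d/2$ eigenvalues equal $\gamma$, which gives the bound. ∎
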